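\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\Sym}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\fail}{\operatorname{fail}}
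\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title{Size versus Probability of Exactness for Semidefinite Relaxations of GOE Standard Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how rarely a semidefinite relaxation of the standard quadratic program
\[
\min\{x^\top Qx:\ x\in\R^n_+,\ \1^\top x=1\}
\]
can fail to be exact, when $Q$ is drawn from the Gaussian orthogonal ensemble (GOE) and the relaxation is chosen in advance. Chen proved that the doubly nonnegative relaxation fails with probability $O((\ln n)^2/n^3)$. Define the size of a relaxation as the total order of its linear matrix inequalities, not counting entrywise nonnegativity, and let $\fail(n,N)$ be the least failure probability at size $N$. For absolute constants $c,K>0$, large $n$, and $(\ln n)^K\le N\le e^{cn}$, we prove that
\[
\ln\bigl(1/\fail(n,N)\bigr)\quad\text{equals}\quad \ln N\cdot\ln(nN)
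\]
up to a factor $O((\ln\ln(nN))^2)$. The best rate at polynomial size is therefore $\exp(-(\ln n)^{2+o(1)})$. Every polynomial rate is already attained at polylogarithmic size, whereas every fixed level of the Parrilo and Lasserre hierarchies fails with probability at least $n^{-5-o(1)}$. Our relaxations are explicit: they aggregate the matrix variable modulo small primes and constrain only the aggregates. The lower bounds embed a worst-case instance in a star of the defect graph. The one for arbitrary relaxations uses a recent exponential bound on the positive semidefinite rank of shifted matching matrices.

\smallskip\noindent\textbf{Mathematics Subject Classification.} 90C20 ; 90C22 ; 60B20 ; 68Q17
\end{abstract}

\section{Introduction}
The standard quadratic program (StQP)
\[
\min\{x^\top Qx:\ x\in\Delta^{n-1}\},\qquad \Delta^{n-1}:=\{x\in\R^n_+:\ \1^\top x=1\},
\]
amounts to minimizing $\langle Q,X\rangle$ over the convex hull of the matrices $xx^\top$ with $x\in\Delta^{n-1}$. A semidefinite relaxation replaces this hull by a larger set described by linear matrix inequalities. The basic example is the doubly nonnegative (DNN) relaxation. Others come from the hierarchies of Parrilo~\cite{Parrilo}, Lasserre~\cite{Lasserre}, and Bomze and de Klerk~\cite{BomzeDeKlerk}. This paper concerns how the probability of exactness for GOE data depends on the size of the relaxation.

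Random StQPs have sparse optimizers; see Chen, Peng, and Zhang~\cite{CPZ}, Chen and Peng~\cite{ChenPeng}, Chen and Pittel~\cite{ChenPittel}, and Chen~\cite{ChenSingleton}. The work closest to ours is Chen~\cite{ChenDNN}. It introduces the defect graph, whose edges are the off-diagonal entries lying below the smallest diagonal entry. The DNN relaxation is exact when all components of this graph have at most four vertices, and for the GOE this gives a failure probability of $O((\ln n)^2/n^3)$. The exponent reflects the fact that doubly nonnegative matrices are completely positive only up to order four. It is natural to ask how far another relaxation could improve it.

We answer this question up to doubly logarithmic factors in the exponent. For every fixed $k$, the $n\times n$ semidefinite constraint can be replaced by polylogarithmically many constraints of order at most $k$, with failure probability at most $n^{1-k+o(1)}$. With the same size as the DNN relaxation, one can reach $\exp(-(\ln n)^{2+o(1)})$, and no relaxation of polynomial size does better. The same near-matching bounds hold for all sizes between $(\ln n)^K$ and $e^{cn}$. The usual hierarchies do not give such gains: at any fixed level, the failure probability is at least $n^{-5-o(1)}$.

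The construction rests on the scarcity of defects. Only a few indices occur in entries that lie near or below the optimal value, and most small primes separate these indices. A certificate for the corresponding submatrix can thus be written in terms of $X$ aggregated modulo a prime. Averaging over the primes makes the effect of collisions so small that the slack in the other entries absorbs it. For failure probabilities down to $\exp(-O(\ln^2n))$, we then treat each defect component separately. For smaller probabilities we no longer control the components. We use instead that every large principal submatrix has a direction of strong negative curvature.

The lower bounds come from one observation. A star with $m$ leaves in the defect graph costs a factor of about $n^{-m}$ in probability, and the entries between its leaves can encode an arbitrary $m$-dimensional StQP. Worst-case limitations in dimension $m$ therefore become average-case limitations in dimension $n$. We apply this to two results from the literature. One is the theorem of Bodirsky, Kummer, and Thom~\cite{BKT} on the $5\times5$ copositive cone. The other is the bound on shifted matching matrices in a recent preprint of OpenAI~\cite{OpenAI}. Both are stated in Section~\ref{sec:lower}.

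Lower bounds for general semidefinite relaxations rest on the factorization theorem of Gouveia, Parrilo, and Thomas~\cite{GPT} and on the work of Lee, Raghavendra, and Steurer~\cite{LRS}; see also Kothari and Lin~\cite{KothariLin}. Braun, Fiorini, and Pokutta~\cite{BFP} study average-case extension complexity for stable sets. Hashing modulo primes is classical~\cite{FKS}, and Kaibel, Pashkovich, and Theis~\cite{KPT} used hash families, in the manner of color coding~\cite{AYZ}, to build small extended formulations. Our local cones follow the idea of covering the simplex by ellipsoids, as in Deng, Fang, Jin, and Xing~\cite{DFJX}. Other borrowed ideas are credited where they are used.

\section{Model and main results}\label{sec:model}
Let $\Sym^n$ be the space of real symmetric $n\times n$ matrices, let $[n]:=\{1,\dots,n\}$, and let $E:=\1\1^\top$. The inequality $A\ge B$ is entrywise, and $A[V]$ is the principal submatrix on $V$. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, and $|A|_\infty$ and $|A|_1$ for the maximum and the sum of the absolute values of the entries. The completely positive cone $\CP^n$ is generated by the matrices $xx^\top$ with $x\ge0$. Set
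\[
\mu(A):=\min\{x^\top Ax:\ x\in\Delta^{n-1}\}.
\]
The matrix $A$ is copositive if $\mu(A)\ge0$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences, and ``large $n$'' means that $n$ exceeds an absolute constant.

Throughout, $Q\in\Sym^n$ is a GOE matrix. Its entries on and above the diagonal are independent, with $Q_{ii}\sim N(0,1)$ and $Q_{ij}\sim N(0,1/2)$. We put
\[
L:=\sqrt{2\ln n},\qquad m_n:=\min_iQ_{ii},\qquad M:=Q-\mu(Q)E.
\]
Thus $M$ is copositive and $\mu(Q)\le m_n$. The defect graph $G_n^-$ of~\cite{ChenDNN} joins $i\ne j$ when $Q_{ij}<m_n$.

A convex set has a \emph{lift of size $N$} if it is a projection of a set defined by linear equations and by linear matrix inequalities whose orders sum to at most $N$. A scalar inequality has order one. Sizes add under intersections and Minkowski sums, and they do not increase under linear images or preimages.

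\begin{definition}[Relaxation and failure probability]
A \emph{relaxation of size $N$} in dimension $n$ is a deterministic set
\[
R=\{X\in\mathcal Z:\ X\ge0,\ \langle E,X\rangle=1\}
\]
that contains $xx^\top$ for every $x\in\Delta^{n-1}$, where $\mathcal Z\subseteq\Sym^n$ has a lift of size $N$. We set
\[
\vartheta_R(A):=\inf_{X\in R}\langle A,X\rangle,\qquad \fail(R):=\Prob\bigl(\vartheta_R(Q)<\mu(Q)\bigr),
\]
and let $\fail(n,N)$ be the infimum of $\fail(R)$ over all such $R$.
\end{definition}

The DNN relaxation has size $n$. For any $R$, the function $\vartheta_R$ is finite and concave, hence differentiable almost everywhere, and every optimizer is a supergradient. So there is almost surely at most one optimizer. It follows that $1-\fail(R)$ is also the probability that the optimizer is unique and rank one, which is the quantity bounded in~\cite{ChenDNN}.

\begin{theorem}[Size versus exactness]\label{thm:main}
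For large $n$ and $(\ln n)^K\le N\le e^{cn}$, with $\lambda:=\ln\ln(nN)$,
\[
c\,\lambda^{-2}\ln N\,\ln(nN)\ \le\ \ln\frac1{\fail(n,N)}\ \le\ K\lambda\,\ln N\,\ln(nN).
\]
In particular, $\fail(n,n^a)=\exp(-(\ln n)^{2+o(1)})$ for every fixed $a>0$.
\end{theorem}

The two inequalities follow from the next two theorems.

\begin{theorem}[Sketched relaxations]\label{thm:upper}
Let $n$ be large, let $2\le k\le n$ be an integer, and put $\kappa:=k+\ln n$. There is an explicit relaxation $R_{n,k}$ of size $\kappa^{Kk}$, whose matrix inequalities have order at most $k$, such that
\[
\fail(R_{n,k})\le e^{-ck\kappa}.
\]
If $k\le\ln n$, then moreover $\fail(R_{n,k})\le n^{1-k}\kappa^{9k}$.
\end{theorem}

\begin{theorem}[Lower bound for all relaxations]\label{thm:lower}
For large $n$ and $3\le N\le e^{cn}$, every relaxation $R$ of size $N$ satisfies
\[
\fail(R)\ge\exp\bigl(-K\ln N\,(\ln n+\ln N\ln\ln N)\bigr).
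\]
\end{theorem}

Call a sequence $(R_n)_{n\ge6}$ of relaxations, one in each dimension, \emph{hereditary} if every $X\in R_6$, placed on any six indices and extended by zeros, lies in $R_n$. The DNN relaxation is hereditary. So is each fixed level of the hierarchies in~\cite{BomzeDeKlerk,Lasserre,Parrilo}, with $X\ge0$ imposed, because a feasible moment vector stays feasible when new variables are added and set to zero.

\begin{theorem}[Lower bound for hierarchies]\label{thm:hierarchy}
Every hereditary sequence of relaxations of finite size satisfies $\fail(R_n)\ge n^{-5-o(1)}$.
\end{theorem}

Sections~\ref{sec:local}--\ref{sec:upper} prove Theorem~\ref{thm:upper}. In those sections $n$ is large, $2\le k\le n$, and $\kappa=k+\ln n$. The other theorems are proved in Section~\ref{sec:lower}.

\section{Local exactness on regular blocks}\label{sec:local}
Beyond order four we cannot use an exact description of $\CP^r$. We build an outer approximation that is exact for all sufficiently nondegenerate objectives. For fixed $r$, its size is polylogarithmic in the degeneracy parameter.

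\subsection{The local cone}
\begin{definition}[Regularity]
Let $0<\delta\le1$. A matrix $A\in\Sym^r$ is \emph{$\delta$-regular} if there is at most one nonempty $U\subseteq[r]$ for which $A[U]$ has an eigenvalue in $[-\delta,\delta]$.
\end{definition}

Put $\gamma:=\delta/2$ and $\epsilon:=\gamma^2/(3r)$. A \emph{cell} $(T,\rho)$ consists of a nonempty $T\subseteq[r]$ and numbers $\rho_i=(1+1/r)^{l_i}$ for $i\in T$, with integers $0\le l_i\le2r^2\ln(1/\epsilon)$. Let $\cL_{T,\rho}$ be the cone of all $Y\in\Sym^r$ satisfying
\begin{align}
&Y\succeq0,\qquad \sum_{i,j\in T}\frac{Y_{ij}}{\rho_i\rho_j}\ge(|T|-1)\sum_{i\in T}\frac{Y_{ii}}{\rho_i^2},\label{eq:cell1}\\
&Y_{jj}\le\epsilon Y_{ij}\qquad(i\in T,\ j\notin T).\label{eq:cell2}
\end{align}
Let $\cL_r(\delta)$ be the Minkowski sum of these cones over all cells. It is invariant under permutations of the indices, and it has a lift of size
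\begin{equation}\label{eq:localsize}
3r^2\bigl(2+2r^2\ln(1/\epsilon)\bigr)^r.
\end{equation}

\begin{lemma}[Cells cover the orthant]\label{lem:cells}
We have $\CP^r\subseteq\cL_r(\delta)$. Moreover, $Y[T]$ is completely positive for every $Y\in\cL_{T,\rho}$.
\end{lemma}

\begin{proof}
Let $x\ge0$ be nonzero. Assume $x_1\ge\dots\ge x_r$ and put $x_{r+1}:=0$. Let $t$ be the least index with $x_{t+1}\le\epsilon x_t$, and let $T:=[t]$. Then $xx^\top$ satisfies \eqref{eq:cell2}. Scale $x$ so that $x_t=1$; then $x_1\le\epsilon^{-r}$. For $i\in T$, let $\rho_i$ be the largest power of $1+1/r$ not exceeding $x_i$. Since $\ln(1+1/r)\ge1/(2r)$, the pair $(T,\rho)$ is a cell. The numbers $y_i:=x_i/\rho_i$ lie in $[1,1+1/r]$, so
\[
(\1^\top y)^2-(t-1)\|y\|^2=\|y\|^2-\sum_{i<j}(y_i-y_j)^2\ge0.
\]
Hence $xx^\top\in\cL_{T,\rho}$.

The second claim is an instance of the rank-one decomposition of Sturm and Zhang~\cite{SturmZhang}; we include a proof. Let $t:=|T|$, $Z:=(Y_{ij}/(\rho_i\rho_j))_{i,j\in T}$, and $J:=E-(t-1)I$. Choose an orthogonal $O$ such that $O^\top Z^{1/2}JZ^{1/2}O$ is diagonal. Put $y:=Z^{1/2}O\sigma$, with $\sigma$ uniform on $\{\pm1\}^t$. Then $\E yy^\top=Z$, and $y^\top Jy=\langle J,Z\rangle\ge0$ for every $\sigma$. Replacing $y$ by $-y$ when necessary, assume $\1^\top y\ge0$. If some $y_i$ were negative, we would have
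\[
0\le\1^\top y<\sum_{j\ne i}y_j\le\sqrt{t-1}\,\|y\|,
\]
contradicting $y^\top Jy\ge0$. Thus $y\ge0$, so $Z$ and $Y[T]$ are completely positive.
\end{proof}

\begin{proposition}[Exactness for regular matrices]\label{prop:local}
If $A\in\Sym^r$ is copositive and $\delta$-regular and $\|A\|\le1$, then $\langle A,Y\rangle\ge0$ for all $Y\in\cL_r(\delta)$.
\end{proposition}

\begin{proof}
For a symmetric matrix $C$, let $\nu(C):=\min\{x^\top Cx:\ x\ge0,\ \|x\|=1\}$. By the Lagrange conditions, $\nu(C)$ is an eigenvalue of the principal submatrix on the support of a minimizer; compare Kaplan~\cite{Kaplan}.

If $\nu(A)\ge\gamma$, put $A':=A$. Then $\nu(A'[T])\ge\gamma$ for all nonempty $T$.

Otherwise put $A':=A-\nu(A)I$. Let $u$ be a minimizer for $\nu(A)$, with support $U$, and set $w:=A'u$ and $P:=I-uu^\top$. The matrix $A'$ is copositive and $u^\top A'u=0$, so $w\ge0$ and $w$ vanishes on $U$. By regularity, no $A'[V]$ with $V\ne U$ has an eigenvalue in $[-\gamma,\gamma]$. This has three consequences:
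\begin{enumerate}[label=(\roman*),nosep]
\item $\nu(A'[T])\ge\gamma$ whenever $U\not\subseteq T$;
\item $w_j\ge\gamma$ for $j\notin U$;
\item $A'-\gamma P$ is copositive.
\end{enumerate}
Indeed, in (i) the number $\nu(A'[T])$ is a nonnegative eigenvalue of some $A'[V]$ with $V\ne U$. For (ii), the matrix $A'[U\cup\{j\}]$ maps the unit vector $u$ to $w_je_j$. For (iii), write $x\ge0$ as $\theta u+y$ with $\theta:=\min_{i\in U}x_i/u_i$. Then $y\ge0$ and $U\not\subseteq\supp(y)$, so (i) gives
\[
x^\top A'x=2\theta\,w^\top y+y^\top A'y\ge\gamma\|y\|^2\ge\gamma\|Px\|^2.
\]

For either choice of $A'$, we have $\|A'\|\le2$ and $A\succeq A'$. It suffices to prove $\langle A',Y\rangle\ge0$ for $Y\in\cL_{T,\rho}$. Write $Y=\E zz^\top$ for a random vector $z$. Split $z=z'+z''$, with $z'$ supported on $T$ and $z''$ on its complement, and put $\beta^2:=\E\|z''\|^2$.

Suppose first that $\nu(A'[T])\ge\gamma$, and put $\alpha^2:=\E\|z'\|^2$. By Lemma~\ref{lem:cells}, $\E z'^\top A'z'\ge\gamma\alpha^2$. By \eqref{eq:cell2} and $Y\succeq0$, we have $Y_{jj}\le\epsilon^2Y_{ii}$ for $i\in T$ and $j\notin T$. Thus $\beta\le\sqrt r\,\epsilon\alpha\le\gamma\alpha/6$, and
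\[
\langle A',Y\rangle\ge\gamma\alpha^2-4\alpha\beta-2\beta^2\ge0.
\]

In the remaining case $u$ is defined, and $U\subseteq T$ by (i). Now put $\alpha^2:=\E\|Pz'\|^2$. By (iii) and Lemma~\ref{lem:cells}, again $\E z'^\top A'z'\ge\gamma\alpha^2$. The cross term is
\[
z'^\top A'z''=(u^\top z')(w^\top z'')+(Pz')^\top A'z''.
\]
By (ii), \eqref{eq:cell2}, and $\1^\top u\ge1$,
\[
\E(u^\top z')(w^\top z'')=\sum_{i\in U,\ j\notin T}u_iw_jY_{ij}\ge\frac\gamma\epsilon\beta^2\ge\frac3\gamma\beta^2.
\]
Therefore $\langle A',Y\rangle\ge\gamma\alpha^2-4\alpha\beta+(6/\gamma-2)\beta^2\ge\gamma(\alpha-2\beta/\gamma)^2\ge0$.
\end{proof}

\subsection{A quantitative no-tie estimate}
From now on write $\cL_r:=\cL_r(\delta)$ with $\delta:=e^{-\kappa^5}$. By \eqref{eq:localsize}, each $\cL_r$ with $r\le k$ has a lift of size $3k^2\kappa^{8k}$. The next lemma makes the no-tie argument of~\cite{ChenDNN} quantitative.

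\begin{lemma}[All small blocks are certified]\label{lem:notie}
With probability at least $1-e^{-\kappa^3/2}$,
\begin{equation}\label{eq:certified}
\langle M[V],Y\rangle\ge0\qquad\text{for all }V\subseteq[n]\text{ with }1\le|V|\le k\text{ and all }Y\in\cL_{|V|}.
\end{equation}
\end{lemma}

\begin{proof}
Let $F$ be a nonzero polynomial with integer coefficients and degree at most $D$, evaluated at independent variables with densities at most one. Then
\begin{equation}\label{eq:smallball}
\Prob(|F|<\zeta^D)\le2D\zeta\qquad(0<\zeta\le1).
\end{equation}
This is clear for constants, and it follows in general by induction on the number of variables. Indeed, let $d$ be the degree in the first variable and let $F_d$ be the leading coefficient, which has degree at most $D-d$. If $|F_d|\ge\zeta^{D-d}$ and the first variable is at distance at least $\zeta$ from each of the $d$ complex roots, then $|F|\ge\zeta^D$.

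Since $E$ has rank one, $\det(Q[U]-tE)=a_U-tb_U$, where $a_U$ and $b_U$ are integer polynomials in the entries of $Q$. For distinct nonempty sets $U,V$ of size at most $k$, put $F_{U,V}:=a_Ub_V-a_Vb_U$. This polynomial has degree at most $2k$. It is nonzero, because at $Q=\diag(2,4,\dots,2^n)$ the ratios $b_U/a_U=\sum_{i\in U}2^{-i}$ are distinct.

Apply \eqref{eq:smallball} with $\zeta=e^{-\kappa^3}$ to the at most $n^{2k}$ pairs, and use a Gaussian tail bound for the entries. Outside an event of probability $4kn^{2k}e^{-\kappa^3}+2n^2e^{-\kappa^4/2}\le e^{-\kappa^3/2}$, we have $|Q|_\infty\le\kappa^2$ and $|F_{U,V}|\ge e^{-2\kappa^4}$ for all pairs.

Assume these bounds, and put $\Lambda:=2\kappa^3$. For $|U|\le k$, the matrices $Q[U]$, $Q[U]-E$, and $M[U]$ have norm at most $\Lambda$. In particular $|b_U|\le2\Lambda^k$. If both $M[U]/\Lambda$ and $M[V]/\Lambda$ had an eigenvalue in $[-\delta,\delta]$, then
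\[
|F_{U,V}|=\bigl|b_V\det M[U]-b_U\det M[V]\bigr|\le4\delta\Lambda^{2k}<e^{-2\kappa^4},
\]
a contradiction. So every $M[V]/\Lambda$ with $|V|\le k$ is $\delta$-regular, and Proposition~\ref{prop:local} applies.
\end{proof}

\section{Decomposition over modular sketches}\label{sec:sketch}
If $\kappa^{20}<n$, let $\cP$ be the set of primes in $[\kappa,\kappa^{20}]$. Otherwise let $\cP:=\{n\}$. In both cases $k\le p\le\kappa^{20}$ for all $p\in\cP$. Let $H_p\in\{0,1\}^{p\times n}$ have $(a,i)$ entry one exactly when $i\equiv a\pmod p$. The \emph{sketch} $H_pXH_p^\top$ sums the entries of $X$ over pairs of residue classes. Given convex cones $\cK_p\supseteq\CP^p$ with lifts, we use the relaxation
\begin{equation}\label{eq:relaxation}
R=\{X\ge0:\ \langle E,X\rangle=1,\ H_pXH_p^\top\in\cK_p\text{ for all }p\in\cP\}.
\end{equation}

\begin{definition}[Padding]
Let $B\subseteq[n]$. A matrix $\widetilde Q\in\Sym^p$ is a \emph{padding} of $Q[B]$ if, after $B$ is identified with a subset of $[p]$, we have $\widetilde Q[B]=Q[B]$ and
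\[
|\widetilde Q_{ij}|\le L,\qquad \widetilde Q_{ij}\ge\mu(Q)+1/L\qquad\text{for }(i,j)\notin B\times B.
\]
\end{definition}

\begin{proposition}[The objective dominates an average of sketches]\label{prop:sketch}
With probability at least $1-3e^{-\kappa^3}$, there exist $B\subseteq[n]$, a nonempty $\cP'\subseteq\cP$, and paddings $\widetilde Q_p\in\Sym^p$ of $Q[B]$ such that
\begin{equation}\label{eq:dominate}
Q\ge\frac1{|\cP'|}\sum_{p\in\cP'}H_p^\top\widetilde Q_pH_p.
\end{equation}
\end{proposition}

\begin{proof}
If $\kappa^{20}\ge n$, take $B=[n]$ and $\widetilde Q_n=Q$. Assume now that $\kappa^{20}<n$, and put
\[
s:=\sqrt{2\ln(n/\kappa^4)},\qquad s_1:=s-1/L,\qquad s_2:=s-2/L.
\]
Then $\sqrt{\ln n}\le s\le L$ and $s_2^2\ge s^2-4$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The Mills bounds $x\varphi(x)/(1+x^2)\le\Phi(-x)\le\varphi(x)/x$ give, for large $n$,
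\begin{equation}\label{eq:mills}
\Phi(-s)\ge\frac{\kappa^3}n,\qquad\Phi(-s_2)\le\frac{\kappa^4}n,\qquad\Phi(-\sqrt2\,s_2)\le\frac{\kappa^8}{n^2}.
\end{equation}

Call an entry \emph{low} if it is smaller than $-s_2$, and let $B$ be the set of indices of rows that contain a low entry. The number of low entries on or above the diagonal is a sum of independent indicators with mean at most $\kappa^8$. It exceeds $\kappa^9/2$ with probability at most $\exp((e-1)\kappa^8-\kappa^9/2)$. Hence each of the events
\[
m_n\le-s,\qquad |B|\le\kappa^9,\qquad |Q|_\infty\le\kappa^2
\]
fails with probability at most $e^{-\kappa^3}$. Assume all three.

The prime number theorem gives $|\cP|\ge2\kappa^{19}$. Two distinct elements of $[n]$ are congruent modulo at most $\ln n\le\kappa$ primes in $\cP$. Let $\cP'$ consist of the primes in $\cP$ modulo which the elements of $B$ are distinct. Then $|\cP'|\ge2\kappa^{19}-|B|^2\kappa\ge\kappa^{19}$. For $p\in\cP'$, define $\widetilde Q_p$ by placing $Q[B]$ on the residues of $B$ and $-s_1$ everywhere else. This is a padding, since $\mu(Q)\le m_n\le-s$.

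The two sides of \eqref{eq:dominate} agree on $B\times B$. Let $i\notin B$ and $j\in[n]$. The $(i,j)$ entry of $H_p^\top\widetilde Q_pH_p$ equals $-s_1$ unless $i$ is congruent modulo $p$ to an element of $B$. This happens for at most $\kappa^{10}$ primes, and the entry is then at most $\kappa^2\le-s_1+2\kappa^2$. The average is therefore at most
\[
-s_1+2\kappa^2\cdot\kappa^{10}/\kappa^{19}\le-s_1+1/L=-s_2\le Q_{ij}.\qedhere
\]
\end{proof}

\begin{corollary}[Exactness criterion]\label{cor:criterion}
On the event of Proposition~\ref{prop:sketch}, the relaxation \eqref{eq:relaxation} is exact provided that
\begin{equation}\label{eq:criterion}
\langle\widetilde Q_p-\mu(Q)E,\,Z\rangle\ge0\qquad\text{for all }p\in\cP'\text{ and all }Z\in\cK_p\text{ with }Z\ge0.
\end{equation}
\end{corollary}

\begin{proof}
Let $X\in R$. Each sketch $Z=H_pXH_p^\top$ lies in $\cK_p$, is nonnegative, and has $\langle E,Z\rangle=1$. Since $X\ge0$, pairing \eqref{eq:dominate} with $X$ gives $\langle Q,X\rangle\ge\mu(Q)$.
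\end{proof}

\section{Proof of the theorem on sketched relaxations}\label{sec:upper}
It remains to choose the cones $\cK_p$. We distinguish two ranges of $k$, separated by $K_0\ln n$, where the absolute constant $K_0\ge1$ is fixed in Section~\ref{sec:curvature}.

\subsection{Small defect components}
\begin{proof}[Proof of Theorem~\ref{thm:upper} for $k\le K_0\ln n$]
Let $R_{n,k}$ be the relaxation \eqref{eq:relaxation} with
\[
\cK_p:=\{Z\in\Sym^p:\ Z[V]\in\cL_{|V|}\text{ whenever }1\le|V|\le k\}.
\]
Its size is at most $\kappa^{20}\cdot\kappa^{20k}\cdot3k^2\kappa^{8k}\le\kappa^{Kk}$.

Suppose that the events of Lemma~\ref{lem:notie} and Proposition~\ref{prop:sketch} hold, and that every component $C$ of $G_n^-$ has at most $k$ vertices. All entries of $\widetilde Q_p-\mu(Q)E$ outside the diagonal blocks indexed by the sets $C\cap B$ are nonnegative. For nonnegative $Z\in\cK_p$, it follows from \eqref{eq:certified} that
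\[
\langle\widetilde Q_p-\mu(Q)E,Z\rangle\ge\sum_C\langle M[C\cap B],Z[C\cap B]\rangle\ge0.
\]
The relaxation is then exact by Corollary~\ref{cor:criterion}.

We bound the probability of a larger component by counting trees, as in~\cite{ChenDNN}. In this range $\kappa^{20}<n$, so \eqref{eq:mills} applies. When $m_n\le-s$, every edge of $G_n^-$ is a low entry. By Cayley's formula, the probability that the low entries contain a tree on $k+1$ vertices is at most
\[
\binom n{k+1}(k+1)^{k-1}\Bigl(\frac{\kappa^8}{n^2}\Bigr)^k\le e^{k+1}n^{1-k}\kappa^{8k}.
\]
Hence, for large $n$,
\[
\fail(R_{n,k})\le e^{k+1}n^{1-k}\kappa^{8k}+5e^{-\kappa^3/2}\le n^{1-k}\kappa^{9k}\le n^{-k/3}.
\]
Since $\kappa\le(K_0+1)\ln n$, the last quantity is at most $e^{-ck\kappa}$.
\end{proof}

\subsection{Negative curvature}\label{sec:curvature}
For larger $k$ the tree count does not give $e^{-ck^2}$. We round $x$ randomly to a vector with $k$ nonzero coordinates, in the spirit of Nesterov~\cite{Nesterov}, and we pay for the rounding error with the slack supplied by negative curvature.

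For $I\subseteq[p]$ with $|I|=k$, let $\cK_{p,I}$ be the cone of all differences $Y-\Xi$, where $Y,\Xi\in\Sym^p$ and, for some $t\ge0$:
\begin{enumerate}[label=(C\arabic*)]
\item $Y$ vanishes outside $I\times I$, and $Y[I]\ge tE$;
\item $Y[V]+t\,dd^\top\in\cL_{|V|}$ for every nonempty $V\subseteq I$ and every $d\in\{-1,0,1\}^V$;
\item $\langle E,\Xi\rangle=0$, $|\Xi|_\infty\le t$, and $|\Xi|_1\le8kt$.
\end{enumerate}
In this subsection, $\cK_p$ is the Minkowski sum of the cones $\cK_{p,I}$.

\begin{lemma}[Sparse rounding]\label{lem:round}
We have $\CP^p\subseteq\cK_p$.
\end{lemma}

\begin{proof}
Let $x\ge0$. If $|\supp(x)|\le k$, take $Y=xx^\top$, $\Xi=0$, and $t=0$.

Otherwise, start with the partition of $\supp(x)$ into singletons, and give a group $\Gamma$ the mass $x(\Gamma):=\sum_{i\in\Gamma}x_i$. Repeatedly merge the two lightest groups until $k$ groups remain. Let $\tau$ be the larger of the two masses in the last merge. Every final group has mass at least $\tau$. The second smallest mass never decreases during the process, so every final group that is not a singleton has mass at most $2\tau$.

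Independently for each final group $\Gamma$, choose $i_\Gamma\in\Gamma$ with probabilities $q_i=x_i/x(\Gamma)$. Set $z:=\sum_\Gamma x(\Gamma)e_{i_\Gamma}$, and let $\Xi$ be the covariance matrix of $z$. Since $\E z=x$, we have $xx^\top=\E(zz^\top-\Xi)$. It suffices to verify (C1)--(C3) for every outcome, with $Y=zz^\top$, $I=\supp(z)$, and $t=\tau^2$.

Condition (C1) holds because $z_i\ge\tau$ on $I$. For the same reason the vectors $z_V\pm\tau d$ are nonnegative. The average of their outer products is $Y[V]+t\,dd^\top$, so Lemma~\ref{lem:cells} gives (C2). For (C3), note that $\1^\top z$ is constant, so $\langle E,\Xi\rangle=0$. The matrix $\Xi$ is block diagonal, with blocks $x(\Gamma)^2(\diag(q)-qq^\top)$. A singleton block is zero. In any other block the entries have absolute value at most $x(\Gamma)^2/4\le t$, and their absolute values sum to at most $2x(\Gamma)^2\le8t$.
\end{proof}

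A GOE matrix of order $r$ is positive semidefinite with probability at most $e^{-cr^2}$, a fact used for random StQPs in~\cite{ChenPeng}. We need a negative direction with bounded entries, at the same speed. We obtain it by passing to averages of sign vectors, which lowers the Lipschitz constant; compare Subag~\cite{Subag}.

\begin{lemma}[Balanced negative directions]\label{lem:direction}
There is $c_1\in(0,1)$ such that, for large $r$, a GOE matrix $W$ of order $r$ has the following property with probability at least $1-e^{-c_1r^2}$: some $d\in\{-1,0,1\}^r$ satisfies $\1^\top d=0$ and $d^\top Wd\le-c_1r^{3/2}$.
\end{lemma}

\begin{proof}
Let $h:=\lfloor r/2\rfloor$ and $f_a:=(e_{2a-1}-e_{2a})/\sqrt2$ for $a\in[h]$. By orthogonal invariance, $G:=(f_a^\top Wf_b)_{a,b}$ is a GOE matrix of order $h$. Each $\sigma\in\{\pm1\}^h$ gives a vector $d:=\sqrt2\sum_a\sigma_af_a\in\{-1,0,1\}^r$ with $\1^\top d=0$ and $d^\top Wd=2\sigma^\top G\sigma$. Define
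\[
\psi(G):=\min\bigl\{\langle G,\Sigma\rangle:\ \Sigma\in\operatorname{conv}\{\sigma\sigma^\top:\sigma\in\{\pm1\}^h\},\ \|\Sigma\|_F^2\le2h\bigr\}.
\]
Then $\min_\sigma\sigma^\top G\sigma\le\psi(G)$, and $\psi$ is $\sqrt{2h}$-Lipschitz for the Frobenius norm.

Let $Z$ have zero diagonal and off-diagonal entries $\operatorname{sgn}G_{ab}$. By~\cite{FK} and the law of large numbers, with probability tending to one,
\[
\|Z\|\le3\sqrt h,\qquad\langle G,Z\rangle\ge h^2/2,\qquad\tr G\le h.
\]
Fix such a $G$. Then $I-Z/(3\sqrt h)$ is a correlation matrix. Let $\sigma$ be the sign vector of a centered Gaussian vector with this covariance. The arcsine identity gives
\[
\Sigma:=\E\sigma\sigma^\top=I-\theta Z,\qquad\theta:=\frac2\pi\arcsin\frac1{3\sqrt h}\in\Bigl[\frac1{5\sqrt h},\frac1{3\sqrt h}\Bigr].
\]
Thus $\|\Sigma\|_F^2\le2h$ and $\langle G,\Sigma\rangle\le h-h^{3/2}/10$. For large $h$, the median of $\psi(G)$ is therefore at most $-h^{3/2}/12$. The matrix $G$ is a standard Gaussian vector for the Frobenius norm, so Gaussian concentration yields
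\[
\Prob\bigl(\psi(G)>-h^{3/2}/24\bigr)\le e^{-h^2/2304}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for $k>K_0\ln n$]
Let $R_{n,k}$ be the relaxation \eqref{eq:relaxation} with the cones of Lemma~\ref{lem:round}. Its size is at most
\[
\kappa^{20}\cdot\kappa^{20k}\bigl(4^k\cdot3k^2\kappa^{8k}+O(\kappa^{40})\bigr)\le\kappa^{Kk}.
\]
Put $c_2:=c_1/3$, and consider two events:
\begin{enumerate}[label=(\alph*)]
\item every $V\subseteq[n]$ with $|V|\ge k/2$ admits $d\in\{-1,0,1\}^V$ with $\1^\top d=0$ and $d^\top Q[V]d\le-c_2k^{3/2}$;
\item the absolute values of any $8k$ entries of $Q$ sum to at most $c_2k^{3/2}/2$.
\end{enumerate}
Applying Lemma~\ref{lem:direction} to all sets of size $\lceil k/2\rceil$ shows that (a) fails with probability at most $n^ke^{-c_1k^2/4}$. A signed sum of $8k$ entries is a centered Gaussian of variance at most $8k$. So (b) fails with probability at most $(2n^2)^{8k}e^{-c_2^2k^2/64}$. Fix $K_0$ so large that, for $k>K_0\ln n$, both bounds are at most $e^{-ck^2}$ and $\sqrt k\ge16L/c_2$.

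Assume (a), (b), and the events of Lemma~\ref{lem:notie} and Proposition~\ref{prop:sketch}. We verify \eqref{eq:criterion}. Let $D:=\widetilde Q_p-\mu(Q)E$, and let $Y,\Xi,t$ satisfy (C1)--(C3). By (C3), $\langle D,\Xi\rangle=\langle\widetilde Q_p,\Xi\rangle$ is at most $t$ times the sum of the $8k$ largest absolute entries of $\widetilde Q_p$. Hence
\begin{equation}\label{eq:rounderror}
\langle D,\Xi\rangle\le t\bigl(c_2k^{3/2}/2+8kL\bigr)\le c_2k^{3/2}t.
\end{equation}
Let $V:=I\cap B$. Condition (C1) and the definition of a padding give
\[
\langle D,Y\rangle\ge\langle M[V],Y[V]\rangle+t\,(k^2-|V|^2)/L.
\]
Both terms are nonnegative, the first by \eqref{eq:certified} and (C2) with $d=0$. If $|V|<k/2$, the second term is at least $3k^2t/(4L)\ge c_2k^{3/2}t$. If $|V|\ge k/2$, take $d$ from (a). Then \eqref{eq:certified} and (C2) give
\[
\langle M[V],Y[V]\rangle\ge-t\,d^\top M[V]d=-t\,d^\top Q[V]d\ge c_2k^{3/2}t.
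\]
In both cases \eqref{eq:rounderror} yields $\langle D,Y-\Xi\rangle\ge0$, so the relaxation is exact. Thus $\fail(R_{n,k})\le2e^{-ck^2}+4e^{-\kappa^3/2}$. Since $\kappa\le2k$, this proves the theorem.
\end{proof}

\section{Lower bounds from defect stars}\label{sec:lower}
The \emph{worst-case gap} of a relaxation is
\[
\gap(R):=\sup\{\mu(A)-\vartheta_R(A):\ |A|_\infty\le1\}.
\]

\subsection{From worst-case gaps to failure probabilities}
Fix $\eta\in(0,1]$. For $S=\{i_0<i_1<\dots<i_m\}\subseteq[n]$, define $J_S:\R^m\to\R^n$ by
\[
J_Sy:=\frac1{1+\eta}\Bigl((\1^\top y)\,e_{i_0}+\eta\sum_{j=1}^my_je_{i_j}\Bigr).
\]
For a relaxation $R$ in dimension $n$, put $R^S:=\{Y\in\Sym^m:\ J_SYJ_S^\top\in R\}$. The map $J_S$ sends $\Delta^{m-1}$ into $\Delta^{n-1}$. Also, $J_SYJ_S^\top$ has the same sum of entries as $Y$, and it is nonnegative exactly when $Y$ is. So if $R$ has size $N$, then $R^S$ is a relaxation of size $N$ in dimension $m$.

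\begin{proposition}[Star embedding]\label{prop:star}
Let $n$ be large, $1\le m<n$, and $g\in(0,1]$. If $\gap(R^S)>g$ for every $S$ with $m+1$ elements, then
\[
\fail(R)\ge(c\eta^2g)^{\binom{m+2}2}\,n^{-(1+6\eta)m}.
\]
\end{proposition}

\begin{proof}
Fix $S$. Choose $A_0$ with $|A_0|_\infty\le1$ and $Y\in R^S$ such that $\langle A_0,Y\rangle<\mu(A_0)-g$. Then $A:=A_0-\mu(A_0)E$ is copositive, $|A|_\infty\le2$, and $\langle A,Y\rangle<-g$. On the index set $S$, define
\[
\xi:=(\eta,-1,\dots,-1)^\top,\qquad Z:=L\,\xi\xi^\top+\begin{pmatrix}0&0\\0&A\end{pmatrix}.
\]
The matrix $Z$ is copositive. Put $X:=J_SYJ_S^\top\in R$ and $\omega:=\eta^2g/4$. Since $\xi$ is orthogonal to the range of $J_S$,
\[
\langle Z,X[S]\rangle=\frac{\eta^2}{(1+\eta)^2}\langle A,Y\rangle<-\omega.
\]

Let $\mathcal E_S$ be the event that
\[
Z\le Q[S]+LE\le Z+\omega E,\qquad Q_{ij}\ge-L\quad\text{for all }(i,j)\notin S\times S.
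\]
On $\mathcal E_S$, the matrix $Q+LE$ is copositive, so $\mu(Q)\ge-L$. But $X$ is nonnegative, supported on $S\times S$, and has entries summing to one. Hence $\langle Q,X\rangle\le-L+\langle Z,X[S]\rangle+\omega<-L$, and the relaxation fails on $\mathcal E_S$.

On $\mathcal E_S$ we also have $Q_{i_0i_j}\le-L-\eta L+\omega<-L$ for $1\le j\le m$. Thus $S$ is exactly the set of rows that contain an entry below $-L$. The events $\mathcal E_S$ are therefore pairwise disjoint.

It remains to bound $\Prob(\mathcal E_S)$. Each of the $\binom{m+2}2$ independent entries of $Q[S]$ must lie in a prescribed interval of length $\omega$. On these intervals,
\[
|Q_{i_0i_0}|\le L,\qquad|Q_{i_0i_j}|\le(1+\eta)L,\qquad|Q_{i_ji_l}|\le3\qquad(1\le j,l\le m).
\]
The corresponding densities are at least $cn^{-1}$, $cn^{-2(1+\eta)^2}$, and $c$. The condition outside $S\times S$ is independent of $Q[S]$, and it fails with probability at most $n\Phi(-L)+\binom n2\Phi(-\sqrt2L)\le1/2$. Hence
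\[
\fail(R)\ge\frac12\binom n{m+1}(c\omega)^{\binom{m+2}2}\,n^{-1-2m(1+\eta)^2}.
\]
The claim follows from $\binom n{m+1}\ge(n/(m+1))^{m+1}\ge n^{m+1}e^{-\binom{m+2}2}$ and $2(1+\eta)^2-1\le1+6\eta$.
\end{proof}

We shall use a standard consequence of semidefinite duality; see~\cite{GPT}. Suppose that a nonempty set has a lift of size $d$. Restrict the lift to the smallest face of the semidefinite cone that contains it, so that Slater's condition holds. An affine function is then nonnegative on the set exactly when, on the affine space of the lift, it equals a nonnegative constant plus the inner product of the matrix pencil with a positive semidefinite matrix. This has two consequences:
\begin{enumerate}[label=(D\arabic*)]
\item The dual cone of the set has a lift of finite size.
\item Any finite matrix of values of such functions at points of the set has PSD rank at most $d+1$.
\end{enumerate}
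Here the PSD rank of a nonnegative matrix $(C_{ab})$ is the least order of positive semidefinite matrices $F_a,G_b$ with $C_{ab}=\langle F_a,G_b\rangle$.

\subsection{Hierarchies}
\begin{theorem}[Bodirsky, Kummer, and Thom~\cite{BKT}]\label{thm:bkt}
The cone of $5\times5$ copositive matrices has no lift of finite size.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
Fix $\eta\in(0,1]$, and let $R':=R_6^{[6]}$, a relaxation in dimension five. If $\gap(R')=0$, the dual cone of $R'$ is the copositive cone, contradicting (D1) and Theorem~\ref{thm:bkt}. So $\gap(R')>g$ for some $g\in(0,1]$ that depends only on $\eta$ and $R_6$. By heredity, $R_n^S\supseteq R'$ for every six-element set $S\subseteq[n]$. Proposition~\ref{prop:star} now gives
\[
\fail(R_n)\ge(c\eta^2g)^{21}\,n^{-5-30\eta}
\]
for large $n$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Arbitrary relaxations}
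\begin{theorem}[OpenAI~\cite{OpenAI}, main theorem with shift $1/2$]\label{thm:matching}
There are constants $c_0>0$ and $v_0$ with the following property for every even $v\ge v_0$. Index the rows of a matrix by the odd-cardinality sets $U\subseteq[v]$, and its columns by the perfect matchings $F$ of the complete graph on $[v]$. Let the $(U,F)$ entry be the number of edges of $F$ with exactly one end in $U$, minus $1/2$. This matrix has PSD rank at least $2^{c_0v}$.
\end{theorem}

\begin{lemma}[Encoding Boolean quadratics]\label{lem:encode}
There is an absolute constant $K_1$ with the following property. Let $h\ge2$, and let $\mathcal F$ be a finite family of quadratic polynomials in $h$ variables, with coefficients of absolute value at most $h^2$ and values at least $1/8$ on $\{0,1\}^h$. If some relaxation $R'$ of size $N$ in dimension $2h$ has $\gap(R')\le h^{-K_1}$, then the matrix $(f(z))_{f\in\mathcal F,\,z\in\{0,1\}^h}$ has PSD rank at most $N+4h^2$.
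\end{lemma}

\begin{proof}
Write a point of $\Delta^{2h-1}$ as $x=(a,b)/h$ with $a,b\in[0,h]^h$, and put
\[
\Psi(x):=\sum_{i=1}^h\bigl(a_ib_i+(a_i+b_i-1)^2\bigr).
\]
The distance from $a_i$ to $\{0,1\}$ is at most $\min(a_i,b_i)+|a_i+b_i-1|$. Hence $a$ is within Euclidean distance $\sqrt{2\Psi(x)}$ of $\{0,1\}^h$. Every $f\in\mathcal F$ is $\Lambda$-Lipschitz on $[0,h]^h$ for some $\Lambda=h^{O(1)}$. Therefore
\[
f(a)+16\Lambda^2\Psi(x)\ge\tfrac18-\Lambda\sqrt{2\Psi(x)}+16\Lambda^2\Psi(x)\ge\tfrac1{16}.
\]
Using $\1^\top x=1$, write the left side as $x^\top A_fx$. Then $\mu(A_f)\ge1/16$, and $|A_f|_\infty\le h^{K_1}/16$ for a suitable $K_1$. The bound on the gap implies $\langle A_f,X\rangle\ge0$ on $R'$. For $z\in\{0,1\}^h$ and $x=(z,\1-z)/h$, we have $\langle A_f,xx^\top\rangle=f(z)$. Counting its nonnegativity constraints, $R'$ has a lift of size $N+\binom{2h+1}2$. The claim follows from (D2).
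\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $v$ be the least even integer with $v\ge\max(v_0,2)$ and $2^{c_0v}>N+16v^2$. Then $v\le K\ln N$. Put $h:=2v$. For each perfect matching $F$ on $[v]$, define
\[
f_F(z):=\sum_{\{i,j\}\in F}(z_i-z_j)^2+\Bigl(\sum_{i\le v}z_i-2\sum_{i>v}z_i-1\Bigr)^2-\frac12.
\]
Its coefficients have absolute value at most $8\le h^2$. Let $z\in\{0,1\}^h$ and $U:=\{i\le v:z_i=1\}$. Either the last square is at least one, or $|U|$ is odd and some edge of $F$ leaves $U$. Thus $f_F(z)\ge1/2$. Every odd $U$ arises from some $z$ for which the last square vanishes. Hence $(f_F(z))$ contains the transpose of the matrix in Theorem~\ref{thm:matching}, and its PSD rank exceeds $N+4h^2$.

By Lemma~\ref{lem:encode}, every relaxation of size $N$ in dimension $m:=2h$ has gap greater than $h^{-K_1}$. We have $m<n$ if $N\le e^{cn}$ with $c$ small enough. Proposition~\ref{prop:star} with $\eta=1$ gives
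\[
\ln\frac1{\fail(R)}\le7m\ln n+Km^2\ln m,
\]
and $m=O(\ln N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The right inequality follows from Theorem~\ref{thm:lower}. For the left one, let $K_2\ge1$ be the constant in the size bound of Theorem~\ref{thm:upper}, and put $k:=\lfloor\ln N/(K_2\lambda)\rfloor$. If $n$ is large and $(\ln n)^{4K_2}\le N\le e^n$, then $2\le k\le n$. Also $\kappa\le\ln(nN)=e^\lambda$, so $R_{n,k}$ has size at most $e^{K_2k\lambda}\le N$. Finally, $k\ge\ln N/(2K_2\lambda)$ and $\kappa\ge\ln(nN)/(2K_2\lambda)$. The bound $\fail(R_{n,k})\le e^{-ck\kappa}$ completes the proof.
\end{proof}

\section{Extensions and open directions}

\subsection{Linear relaxations}
The small semidefinite blocks in Theorem~\ref{thm:upper} cannot be replaced by finitely many linear inequalities. Suppose that $R$ is a polytope. When $R$ is exact, its almost surely unique optimizer $xx^\top$ is one of its finitely many vertices. A fixed $x$ with two positive coordinates $x_i,x_j$ can be optimal only on the null event $(Qx)_i=(Qx)_j$. Up to a null event, exactness therefore forces the StQP optimizer to be a vertex of the simplex. Chen~\cite{ChenSingleton} proved that the optimizer is not a vertex with probability asymptotic to $2\sqrt{2\pi\ln n}/n$. Every polyhedral relaxation, of any size, thus satisfies
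\[
\fail(R)\ge(2\sqrt{2\pi}+o(1))\,\frac{\sqrt{\ln n}}n.
\]

\subsection{The remaining gap}
At size $n^a$, with $a>0$ fixed, Theorems~\ref{thm:upper} and~\ref{thm:lower} place $\ln(1/\fail(n,n^a))$ between constant multiples of $(\ln n)^2/\ln\ln n$ and $(\ln n)^2\ln\ln n$. We have not determined its exact order. For a prescribed polynomial failure probability, we also do not know whether the size can be reduced below a power of $\ln n$.

\subsection{Constants and other ensembles}
Our results are asymptotic. We made no attempt to optimize the powers of $\kappa$, and the sketches are smaller than $X$ only for extremely large $n$. The argument also uses that, in the GOE, the smallest off-diagonal entries and the smallest diagonal entries have nearly the same value. If the off-diagonal variance is a constant greater than $1/2$, the defect graph has polynomially many edges, and a prime of polylogarithmic size can no longer separate their endpoints. We leave open the trade-off for those ensembles.

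\begin{thebibliography}{99}\small

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM} 42 (1995).

\bibitem{BKT} M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312.

\bibitem{BomzeDeKlerk} I.~M. Bomze and E.~de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. \emph{J. Global Optim.} 24 (2002).

\bibitem{BFP} G.~Braun, S.~Fiorini, and S.~Pokutta. Average case polyhedral complexity of the maximum stable set problem. \emph{Math. Program.} 160 (2016).

\bibitem{ChenDNN} X.~Chen. Exactness of the DNN relaxation for random standard quadratic programs. arXiv:2605.11456 (2026).

\bibitem{ChenSingleton} X.~Chen. Singleton optimality in standard quadratic programs with the GOE. arXiv:2605.18620 (2026).

\bibitem{ChenPeng} X.~Chen and J.~Peng. New analysis on sparse solutions to random standard quadratic optimization problems and extensions. \emph{Math. Oper. Res.} 40 (2015).

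\bibitem{CPZ} X.~Chen, J.~Peng, and S.~Zhang. Sparse solutions to random standard quadratic optimization problems. \emph{Math. Program.} 141 (2013).

\bibitem{ChenPittel} X.~Chen and B.~Pittel. On sparsity of the solution to a random quadratic optimization problem. \emph{Math. Program.} 186 (2021).

\bibitem{DFJX} Z.~Deng, S.-C. Fang, Q.~Jin, and W.~Xing. Detecting copositivity of a symmetric matrix by an adaptive ellipsoid-based approximation scheme. \emph{European J. Oper. Res.} 229 (2013).

\bibitem{FKS} M.~L. Fredman, J.~Koml\'os, and E.~Szemer\'edi. Storing a sparse table with $O(1)$ worst case access time. \emph{J. ACM} 31 (1984).

\bibitem{FK} Z.~F\"uredi and J.~Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1 (1981).

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38 (2013).

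\bibitem{KPT} V.~Kaibel, K.~Pashkovich, and D.~O. Theis. Symmetry matters for sizes of extended formulations. \emph{SIAM J. Discrete Math.} 26 (2012).

\bibitem{Kaplan} W.~Kaplan. A test for copositive matrices. \emph{Linear Algebra Appl.} 313 (2000).

\bibitem{KothariLin} P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).

\bibitem{Lasserre} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11 (2001).

\bibitem{LRS} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. STOC} (2015).

\bibitem{Nesterov} Yu.~Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71.

\bibitem{OpenAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, 5 October 2026, \url{https://github.com/openai/math}.

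\bibitem{Parrilo} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, California Institute of Technology (2000).

\bibitem{SturmZhang} J.~F. Sturm and S.~Zhang. On cones of nonnegative quadratic functions. \emph{Math. Oper. Res.} 28 (2003).

\bibitem{Subag} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

\end{thebibliography}

\end{document}
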